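# Semi-Supervised Heterogeneous Domain Adaptation With Logarithmically Many Labels: Exact Limits for Every Source

Claude

*Autonomous unpublished manuscript*

**Abstract**—Semi-supervised heterogeneous domain adaptation (SsHeDA) uses a labeled source domain and unlabeled target data, drawn from different feature spaces, to save target labels. Fang, Lu, Liu and Zhang proved that it suffices to have enough labels for uniform convergence over the target transformations compatible with the source. That number can be linear in the target dimension $D$, even under almost perfect alignment. We determine what fewer labels can achieve for linear transformations of subgaussian target features. Every source domain and Lipschitz transfer error rate define a number that we call the *Gaussian floor*. With $O(\log D)$ labels, all compatible risks can be estimated to any fixed accuracy above the floor. No method gets below the floor with $o(\sqrt D)$ labels, or below half of it with $o(D)$ labels. For classification, an analogous floor is the exact limiting minimax error whenever $\log D\ll n_l\ll D$, where $n_l$ is the number of labels. We also characterize when the estimation floor vanishes. It does so, for example, under exact distribution matching with any bounded or nonnegative source representation. No margin, cluster or noise condition is assumed. The proofs rest on a new regularity theorem: every low-dimensional marginal of a subgaussian vector is nearly Gaussian conditionally on one of polynomially many partitions.

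**Index Terms**—Transfer learning, label complexity, minimax bounds, subgaussian distributions

## 1 Introduction

In SsHeDA, target labels are scarce, and the labeled source data lie in another feature space. Most algorithms map both domains to a latent space and keep only the transformations that align them.

Fang et al. [1] gave a general explanation of why this helps. Source data and unlabeled target data identify the *compatible* target transformations, so target labels only have to control the risks of this smaller family. Their main theorem expresses the number of labels as a uniform sample complexity. It leaves open how large the saving is, and which source domains produce one.

We answer both questions when the target transformations are linear in $D$ subgaussian features. The source domain, the source transformations and the conditional distribution of the target labels are arbitrary. The classifiers on the latent space may be any Lipschitz functions. In this setting, the only obstacle to an exponential saving is a Gaussian component in the latent distribution. Our contributions are as follows.

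1) We give an estimator of all compatible risks that uses $O(\log D)$ labels and $O(D)$ unlabeled data. Its error is at most the Gaussian floor, up to any fixed tolerance. The bound of [1] can require $\Omega(D)$ labels even when the floor vanishes, and the order $\log D$ is optimal.

2) We prove lower bounds for every source domain. They match for classification with up to $o(D)$ labels. For risk estimation they match up to $o(\sqrt D)$ labels, and within a factor of two up to $o(D)$ labels.

3) We characterize the latent distributions for which the floor vanishes.

4) We prove the regularity theorem for subgaussian vectors that underlies the upper bounds.

These results concern the dependence on $D$. Our constants are exponential in a power of the inverse tolerance, and we make no claim of computational efficiency.

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 states the theorems, Section 5 gives the algorithm, and Section 6 concludes. The proofs are in the appendices.

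## 2 Related Work

### 2.1 Domain Adaptation Theory

Ben-David et al. [3] and Hanneke and Kpotufe [4] study the value of target labels when both domains share a feature space. For different feature spaces, Zhou et al. [5] analyze a particular linear method. The general theory of [1] builds on the compatibility model of Balcan and Blum [2], who also proposed using unlabeled data to form a finite cover before looking at labels.

Vural and Karaca [6] give covering-number bounds for alignment methods. They assume that the distance between the transformed marginals controls the gap between the source and target risks, for all transformations. Yao et al. [7] observe experimentally that synthetic noise can replace a real source domain, and [8] gives a generalization bound for that setting.

### 2.2 Marginals of High-Dimensional Distributions

Most projections of a high-dimensional distribution are close to Gaussian or to Gaussian scale mixtures [9]. This is not enough for adaptation, because alignment selects exceptional projections. On the discrete cube, every projection is nearly Gaussian once a few large coordinates are fixed. This idea underlies the critical index method [10].

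General subgaussian vectors have no distinguished coordinates. We use van Handel's convex-order form of Talagrand's comparison theorem [11], and the coupling with which Hua, Song and Tudose solved Talagrand's convexity problem [12]. The stochastic integral in our Lemma 1 follows [12], [13]. Lemma 2 is a form of the entropy bound behind the learnability of quantum states [15]. Reducing a covariance by exponential tilting is a known device; see [16].

### 2.3 Comparison With Existing Study

• *Label Complexity.* The general bounds in [1], [2], [6] contain a capacity term that remains to be evaluated. We obtain the optimal order in $D$ together with the best attainable error. We assume more than [1] does about the target features, and Remark 3 shows that subgaussian tails cannot be relaxed to subexponential tails.

• *Technique.* To our knowledge, Theorem 5 is new. It extends the conditioning argument on the cube to all subgaussian distributions.

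## 3 Problem Setting and Concepts

### 3.1 Problem Setting

The source and target domains are distributions $P_{X_sY_s}$ and $P_{X_tY_t}$ with a common label set $\mathcal Y$ of size $K$.

**Problem 1 (SsHeDA).** *We observe independent i.i.d. samples of $n_s$ labeled source points, $n_u$ unlabeled target points and $n_l$ labeled target points. The tasks are to estimate the target risks of all compatible hypotheses simultaneously, and to learn a target classifier.*

### 3.2 Concepts

• *Spaces and Risks.* The transformation spaces $\mathcal F_s,\mathcal F_t$ consist of maps into the latent space $\mathbb R^d$, on which the hypothesis space $\mathcal H$ is defined. We write $\ell_h(z,y)$ for the loss of $h$ at the point $z$ with label $y$. The target risk is $R_t(h\circ T)=\mathbb E\,\ell_h(T(X_t),Y_t)$, and $\widehat R_t$ is its empirical form.

• *Distances.* We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_p$ for the $L_p$ norm. Functions of target points are normed under $P_{X_t}$. The Wasserstein distance of order one is $W_1$. For distributions on the product of $\mathbb R^d$ and a finite set, $\mathsf W$ is the Wasserstein distance for the metric
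$$\min\{1,\ |z-z'|+\mathbf 1[j\ne j']\}.$$
The set of distributions on $\mathbb R^d$ with second moment at most one is $\mathcal P$.

• *Compatibility.* As in [1], a *transfer error rate* $\mathrm{err}(h,T_s,T_t)\in[0,1]$ depends on the source domain and the target marginal. Its empirical form is $\widehat{\mathrm{err}}$. The compatible space is
$$\mathcal F_t(\alpha)=\{T_t\in\mathcal F_t:\ \inf_{h,T_s}\mathrm{err}(h,T_s,T_t)\le\alpha\}.$$
Its empirical version $\widehat{\mathcal F}_t(\alpha)$ is defined by $\inf_{h,T_s}\widehat{\mathrm{err}}(h,T_s,T_t)<\alpha$.

• *Conventions.* The letter $C$ denotes universal constants that may change between occurrences. We make the usual measurability conventions for suprema and selections.

## 4 Theoretical Foundation

We first list the assumptions and recall the theorem of [1]. We then show why it does not give a logarithmic bound, and state our results.

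### 4.1 Assumptions

The first assumption is that of [1].

**Assumption 1.** *There are finite numbers $m_s^{\mathrm{err}}(\epsilon,\delta)$ and $m_u^{\mathrm{err}}(\epsilon,\delta)$ such that, when $n_s$ and $n_u$ exceed them, $|\widehat{\mathrm{err}}-\mathrm{err}|<\epsilon$ holds uniformly with probability at least $1-\delta$.*

**Assumption 2.** *For some $L\ge1$, every $\ell_h(\cdot,y)$ is $L$-Lipschitz with values in $[0,1]$. Moreover, $\mathrm{err}(h,T_s,T_t)=e_{h,T_s}(P_{T_t(X_t)})$, where each $e_{h,T_s}$ is $L$-Lipschitz on $(\mathcal P,W_1)$.*

The rates proposed in [1] are built from the disparity distance, the maximum mean discrepancy (MMD) or the projected MMD. They have this form when the loss, the hypotheses and the kernel feature map are uniformly Lipschitz and the source representations have uniformly bounded first moments. We define the set of compatible latent distributions as
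$$\mathcal M(\alpha)=\{\nu\in\mathcal P:\ \inf_{h,T_s}e_{h,T_s}(\nu)\le\alpha\}.$$
It does not depend on the target domain.

**Assumption 3.** *There is a linear space $V$ of square-integrable functions of target points, containing the constants, with $\dim V\le D$ and*
$$\|f\|_p\le\kappa\sqrt p\,\|f\|_2\qquad(f\in V,\ p\ge2),$$
*such that $\mathcal F_t\subset\{T\in V^d:\|T\|_2\le1\}$. Here $D\ge2$ and $\kappa\ge1$.*

For affine transformations, this says that the whitened target features are subgaussian. The bound on $\|T\|_2$ only fixes the scale. Further Lipschitz layers after $T$ can be absorbed into $h$ and the transfer error rate.

### 4.2 Obstacle to Uniform Convergence

Let $m_l(\epsilon,\delta,\mathcal F)$ be the number of labels beyond which $|R_t-\widehat R_t|<\epsilon$ holds on all of $\mathcal H\circ\mathcal F$ with probability at least $1-\delta$.

**Theorem 1 (Fang et al. [1, Theorem 3]).** *Under Assumption 1, let $n_s>m_s^{\mathrm{err}}(\epsilon,\delta/2)$, $n_u>m_u^{\mathrm{err}}(\epsilon,\delta/2)$ and $n_l>m_l(\epsilon,\delta/2,\mathcal F_t(\alpha+\epsilon))$. With probability at least $1-\delta$,*
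$$|R_t(h\circ T)-\widehat R_t(h\circ T)|<\epsilon\qquad\text{for all }h\in\mathcal H,\ T\in\widehat{\mathcal F}_t(\alpha).$$

Theorem 4 of [1] gives the same bound on a subset of $\widehat{\mathcal F}_t(\alpha)$, so our upper bound applies there too.

**Example 1.** Let $d=1$ and $\mathcal Y=\{\pm1\}$. There is one hypothesis, with loss $(1-y\,\mathrm{clip}(z))/2$, where $\mathrm{clip}$ is the projection onto $[-1,1]$. The latent source is uniform on $[-1,1]$ and labeled by its sign. The transfer error rate is the $W_1$ distance between the latent marginals, truncated at one.

The target point is $(x_1,\dots,x_p,G)$, where the $x_i$ are uniform on $[-1,1]$, $G\sim N(0,I_p)$, and all are independent. Its label is $\mathrm{sign}(x_i)$ for an unknown $i$. Let $\mathcal F_t$ contain all affine functions with $\|T\|_2\le1$. Then $D=2p+1$, $L=1$, and $\kappa$ is universal.

**Proposition 1.** *The following hold in Example 1.*

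*1) If $0<\epsilon\le1/2$ and $1\le n_l\le p/2-1$, then with probability at least $1/2$,*
$$\sup_{T\in\mathcal F_t(\epsilon)}|R_t(h\circ T)-\widehat R_t(h\circ T)|\ge\min\Big\{\frac12,\ \frac\epsilon8\sqrt{\frac p{n_l}}\Big\}.$$

*2) Suppose that, for every $i$ and with probability at least $1/2$, a method estimates all risks on $\mathcal F_t(0)$ with error below $1/8$. Then $n_l\ge\log_2p-1$. The same holds for learning a classifier with error below $1/4$.*

Theorem 1 therefore requires $\Omega(D)$ labels in this example, for every $\alpha$. To approach the lower bound $\log D$, the empirical risk must be replaced.

### 4.3 Gaussian Floors

**Definition 1.** *A* Gaussian mixture *is a pair $(Z,J)$ in which $J$ takes finitely many values, $Z=b_J+A_J\xi$ with $\xi\sim N(0,I_d)$ independent of $J$, and $\mathbb E|Z|^2\le1$. The matrices $A_j$ may be singular or zero.*

Suppose we know the label distribution $q_j$ of each component $j$, and nothing more. Let $R^+(h,q)$ and $R^-(h,q)$ be the supremum and infimum of $\mathbb E\,\ell_h(Z,Y)$ over all labels $Y$, jointly distributed with $(Z,J)$, whose distribution given $J=j$ is $q_j$. The remaining uncertainty about the risk is
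$$\omega(h;Z,J)=\tfrac12\sup_q\big(R^+(h,q)-R^-(h,q)\big).$$

For classification, we call the domains *$\alpha$-aligned* if $\mathsf W(P_{T_t(X_t)Y_t},P_{T_s(X_s)Y_s})\le\alpha$ for some $T_s\in\mathcal F_s$ and $T_t\in\mathcal F_t$. This is a joint-distribution counterpart of the class-conditional alignment in [1].

**Definition 2 (Gaussian Floors).** *The estimation floor and the classification floor are*
$$\Delta(\alpha)=\sup\{\omega(h;Z,J):\ h\in\mathcal H,\ P_Z\in\mathcal M(\alpha)\},$$
$$\mathcal B(\alpha)=\sup\Big\{\min_f\Pr(f(J)\ne Y):\ \mathsf W(P_{ZY},P_{T_s(X_s)Y_s})\le\alpha\text{ for some }T_s\in\mathcal F_s\Big\}.$$
*Here $(Z,J)$ ranges over Gaussian mixtures and $Y$ over labels jointly distributed with them. An empty supremum is zero.*

Neither floor depends on $D$ or on the target domain. Both are nondecreasing, so they equal their right limits $\Delta(\alpha^+)$ and $\mathcal B(\alpha^+)$ at all but countably many $\alpha$.

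### 4.4 Theoretical Analysis

Our main theorem says that logarithmically many labels reach both floors.

**Theorem 2.** *Let Assumptions 1–3 hold, let $0<\epsilon,\delta<1$, and put $Q=\exp((2d\kappa L/\epsilon)^C)$. Suppose that*
$$n_s>m_s^{\mathrm{err}}(\epsilon,\delta/3),\qquad n_u>\max\{m_u^{\mathrm{err}}(\epsilon,\delta/3),\ Q(D+\log(1/\delta))\},$$
$$n_l\ge Q\big(K+\log(D/\delta)\big).$$
*With probability at least $1-\delta$, the outputs $\widetilde R_t$ and $\widetilde g$ of Algorithm 1 satisfy the following for all $\alpha\ge0$.*

*1) For all $h\in\mathcal H$ and $T\in\widehat{\mathcal F}_t(\alpha)$,*
$$|R_t(h\circ T)-\widetilde R_t(h,T)|\le\Delta(\alpha+2\epsilon)+\epsilon.$$
*For $T\in\mathcal F_t(\alpha)$, the bound is $\Delta(\alpha+\epsilon)+\epsilon$.*

*2) If the domains are $\alpha$-aligned, then $\Pr(\widetilde g(X_t)\ne Y_t)\le\mathcal B(\alpha+\epsilon)+\epsilon$.*

The floors cannot be avoided, whatever the source is.

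**Theorem 3.** *Fix a source domain, spaces $\mathcal H$ and $\mathcal F_s$, a loss and a transfer error rate satisfying Assumption 2. Fix $\alpha\ge0$ and $\epsilon>0$. There are $\kappa$ and $c>0$ such that, for all large $D$, each statement below whose floor is positive holds for some target marginal and space $\mathcal F_t$ satisfying Assumption 3. The method may know the source domain and the target marginal exactly.*

*1) If $n_l\le c\sqrt D$, then for every estimator $\widetilde R$ there is a conditional label distribution under which, with probability at least $1/3$,*
$$\sup_{h\in\mathcal H,\,T\in\mathcal F_t(\alpha)}|R_t(h\circ T)-\widetilde R(h,T)|\ge\Delta(\alpha)-\epsilon.$$

*2) If $n_l\le cD$, the same holds with $\Delta(\alpha)/2-\epsilon$ on the right.*

*3) If $n_l\le cD$, then every learner has expected classification error at least $\mathcal B(\alpha)-\epsilon$ for some conditional label distribution that makes the domains $\alpha$-aligned.*

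**Remark 1.** Fix a continuity point $\alpha$, and let $D\to\infty$ and then $\kappa\to\infty$, with enough unlabeled data. By Theorems 2 and 3, the minimax classification error tends to $\mathcal B(\alpha)$ for every label budget with $\log D\ll n_l\ll D$. The minimax accuracy of risk estimation, at confidence $3/4$, tends to $\Delta(\alpha)$ when $\log D\ll n_l\ll\sqrt D$. For $n_l\ll D$ it stays at least $\Delta(\alpha)/2$.

We next identify the sources for which nothing is lost.

**Definition 3.** *A distribution $\nu$ on $\mathbb R^d$ is* Gaussian-free *if every representation $B+A\xi\sim\nu$, with $\xi\sim N(0,I_d)$ independent of the random pair $(B,A)$, has $A=0$ almost surely.*

The support of a nonconstant Gaussian vector contains a line. Hence every distribution whose support contains no line is Gaussian-free. This includes all bounded distributions and all distributions on the nonnegative orthant, such as the outputs of a ReLU layer.

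**Theorem 4.** *Let Assumption 2 hold.*

*1) If every distribution in $\mathcal M(\alpha)$ is Gaussian-free, then $\Delta(\alpha^+)=0$.*

*2) The converse holds if $\mathcal Y=\{\pm1\}$ and the losses $\ell_h$ include $(1-y\tanh z_i)/2$ for $i=1,\dots,d$.*

*3) If $\mathcal F_s=\{T_s\}$ and $P_{T_s(X_s)}$ is Gaussian-free, then $\mathcal B(0^+)$ is at most the Bayes error of $P_{T_s(X_s)Y_s}$.*

In Example 1, both $\Delta(0^+)$ and $\mathcal B(0^+)$ vanish. For any small fixed accuracy and all sufficiently small $\alpha$, the optimal number of labels there is $\Theta(\log D)$, against $\Omega(D)$ in Theorem 1. The example has no margin, since its latent density is constant across the decision boundary.

**Remark 2.** The estimation floor depends on the source only through $\mathcal M(\alpha)$. A synthetic source can therefore be as useful as a real one, which agrees with the experiments in [7]. The choice of distance matters as well. Suppose that the transfer error rate sees only the mean of the latent target, as the linear-kernel MMD does. If $\mathcal M(\alpha)$ contains any distribution other than a point mass, then it also contains a nonconstant Gaussian.

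**Remark 3.** Theorem 2 fails for subexponential features. Let $V$ consist of the polynomials of degree at most two in $G\sim N(0,I_p)$. Then $D\asymp p^2$, and hypercontractivity gives $\|f\|_q\le q\|f\|_2$ for $q\ge2$. Use the loss and distance of Example 1, with latent source $\xi^2/\sqrt3$. Theorem 4 gives $\Delta(0^+)=0$. However, all maps $\langle v,G\rangle^2/\sqrt3$ with $|v|=1$ lie in $\mathcal F_t(0)$. Estimating their risks is the problem of Appendix C for the mixture $N(0,1)$ and the Lipschitz loss $(1-y\,\mathrm{clip}(z^2/\sqrt3))/2$, which has $\omega>0$. A small constant accuracy thus needs $\Omega(p)=\Omega(\sqrt D)$ labels.

Theorem 2 follows from a structural result. A *partition of order $m$* is a map
$$U(x)=(\mathbf 1[f_1(x)>0],\dots,\mathbf 1[f_m(x)>0]),\qquad f_1,\dots,f_m\in V.$$
We write $P_{T,U}$ for the distribution of $(T(X_t),U(X_t))$.

**Theorem 5 (Regularity).** *Let $V$ be as in Assumption 3 and let $0<\eta<1$. There are an integer $m=m(d,\kappa,\eta)\le(2d\kappa/\eta)^C$ and a family $\mathcal U$ of partitions of order $m$, with*
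$$\log|\mathcal U|\le\exp\big((2d\kappa/\eta)^C\big)\log D,$$
*that have the following property. For every $T\in V^d$ with $\|T\|_2\le1$, there are $U\in\mathcal U$ and a Gaussian mixture $(Z,J)$, with $J\in\{0,1\}^m$, such that $\mathsf W(P_{T,U},P_{ZJ})\le\eta$.*

## 5 From the Theory to an Algorithm

The algorithm finds the partitions of Theorem 5 from unlabeled data. It uses target labels only to count how often each class occurs in each cell.

**Algorithm 1.** Put $\eta=(\epsilon/(11L))^2$ and take $m$ from Theorem 5. Let $\widehat P_{T,U}$ be the empirical form of $P_{T,U}$ on the unlabeled data.

*Step 1 (Find partitions).* Choose a smallest family $\widehat{\mathcal U}$ of partitions of order $m$ with this property: for every $T\in\mathcal F_t$, some $U\in\widehat{\mathcal U}$ and some Gaussian mixture $(Z,J)$ with $J\in\{0,1\}^m$ satisfy $\mathsf W(\widehat P_{T,U},P_{ZJ})\le2\eta$. Fix such a choice for each $T$. If no finite family exists, return arbitrary outputs.

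*Step 2 (Count labels).* For each $U\in\widehat{\mathcal U}$, let $\widehat q^{\,U}_j$ be the empirical distribution of the target labels in the cell $\{U=j\}$. It is arbitrary if the cell has no labeled point.

*Step 3 (Estimate risks).* Using the partition and mixture chosen for $T$, output
$$\widetilde R_t(h,T)=\tfrac12\big(R^+(h,\widehat q^{\,U})+R^-(h,\widehat q^{\,U})\big).$$

*Step 4 (Classify).* Among the classifiers $f\circ U$ with $U\in\widehat{\mathcal U}$ and $f:\{0,1\}^m\to\mathcal Y$, let $\widetilde g$ be one with the fewest mistakes on the labeled target data.

As in Theorem 1, the source data are used to decide which transformations are compatible.

## 6 Conclusion and Future Works

For linear transformations of subgaussian features, the source domain and the transfer error rate determine an error floor. Logarithmically many labels reach it, and linearly many are needed to get substantially below it. The estimation floor vanishes when the compatible latent distributions are Gaussian-free.

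Three questions remain open. We do not know whether the dependence on $1/\epsilon$ can be made polynomial for fixed $d$, or whether the partitions can be found efficiently. The exact estimation limit for $\sqrt D\ll n_l\ll D$ is also undetermined within a factor of two.

## Appendix A: Proof of Theorem 5

We use the following known results. The relation $X\preceq G$ means that $\mathbb Ef(X)\le\mathbb Ef(G)$ for all convex $f$, and $G$ denotes a standard Gaussian vector.

(F1) [11, Theorem 1.1] If $X$ is centered and $\Pr(|\langle v,X\rangle|>t)\le2e^{-t^2/2}$ for all unit $v$ and all $t\ge0$, then $X\preceq CG$.

(F2) [12, Proposition 3.3] If $X$ is finitely supported and $X\preceq(1-\varepsilon)G$ for some $\varepsilon\in(0,1)$, then there is a coupling with $\mathbb E[G\mid X]=X$ in which each conditional distribution of $G$ has a log-concave density with respect to $N(0,I)$.

(F3) [14] A distribution with a log-concave density with respect to $N(0,I)$ is the image of $N(0,I)$ under a 1-Lipschitz map.

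(F4) [17, Theorem 4.1.1] For symmetric matrices $M_j$ of order at most $D$ and independent standard Gaussian $g_j$, we have $\mathbb E\|\sum g_jM_j\|_{\mathrm{op}}\le(2\log(2D)\|\sum M_j^2\|_{\mathrm{op}})^{1/2}$.

(F5) [19] For positive semidefinite $S,S'$, we have $|S^{1/2}-S'^{1/2}|^2\le\|S-S'\|_{\mathrm{tr}}$, where the right side is the trace norm.

Evaluate an orthonormal basis of the centered functions in $V$ at $X_t$, and divide the resulting vector by $r=C\kappa\ge1$. By (F1), this gives a vector $X\preceq G$. Every $T\in V^d$ with $\|T\|_2\le1$ can be written almost surely as
$$T(X_t)=b+WX,\qquad\theta=(b,W),\quad|\theta|\le r.$$
We identify $T$ with $\theta$.

### A.1 A Representation of the Characteristic Function

**Lemma 1.** *There are jointly distributed $G\sim N(0,I)$ and a random symmetric matrix $M$ with eigenvalues in $[0,1]$ such that, for all $w$,*
$$\Phi(w):=\mathbb Ee^{\mathrm i\langle w,X\rangle}=\mathbb E\big[e^{\mathrm i\langle w,G\rangle+|w|^2/2}\,e^{-w^\top Mw/2}\big].\tag{1}$$

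*Proof.* First let $X$ be as in (F2). By (F3), the conditional distribution of $G$ given $X=x$ is the image of $N(0,I)$ under a 1-Lipschitz map $F_x$. Let $\beta_t$ be a Brownian motion independent of $X$, and put $G_t=\mathbb E[F_X(\beta_1)\mid X,\beta_t]$. Then $G_0=X$ and $G_1\sim N(0,I)$.

Itô's formula gives $dG_t=S_t\,d\beta_t$, where $S_t$ is an average of Jacobians of $F_X$. Thus $\|S_t\|_{\mathrm{op}}\le1$, and
$$\exp\Big(\mathrm i\langle w,G_t\rangle+\frac12\int_0^t|S_s^\top w|^2ds\Big)$$
is a bounded martingale. Equating its expectations at times $0$ and $1$ proves (1), with $G=G_1$ and $M=I-\int_0^1S_tS_t^\top dt$.

For general $X$, apply this to $(1-1/n)\mathbb E[X\mid\mathcal A_n]$, where the finite $\sigma$-fields $\mathcal A_n$ increase and generate $\sigma(X)$. The resulting pairs $(G,M)$ are tight. The integrands in (1) are bounded and continuous, so any subsequential limit satisfies (1). ∎

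**Lemma 2.** *For $0<\tau<1$, the ball $\{|\theta|\le r\}$ can be divided into at most $\exp(Cd^4r^4\tau^{-2}\log D)$ classes such that, within each class,*
$$\mathbb E\,|WMW^\top-W'MW'^\top|^2\le\tau^2.\tag{2}$$

*Proof.* Write $M=\sum_j\psi_jM_j$, where the random variables $\psi_j$ are orthonormal in $L_2$ and the $M_j$ are deterministic symmetric matrices. Then $\sum M_j^2=\mathbb EM^2$ has operator norm at most one.

Consider the Gaussian process $u^\top(\sum g_jM_j)v$, indexed by $|u|,|v|\le1$. Its canonical metric is the $L_2$ distance between the variables $u^\top Mv$. By (F4) and Sudakov's minoration [18], these variables are covered by $\exp(Ca^{-2}\log D)$ balls of radius $a$. Take $a=\tau/(2dr^2)$, and classify $\theta$ by the balls containing the $d^2$ entries of $WMW^\top/r^2$. ∎

### A.2 Regular Measures Behave Like Gaussian Measures

Let $\mu$ be a finitely supported probability measure on $\{T\in V^d:\|T\|_2\le1\}$. We call $\mu$ *$\tau$-regular* if it is supported in one class of Lemma 2 and $\|\mathrm{Cov}_\mu(\theta)\|_{\mathrm{op}}\le\tau^2$.

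For fixed $X$, let $B$ and $\Sigma$ be the mean and covariance of $b+WX$ under $\mu$. Both are functions of $X$. Put
$$Z_i=B+\Sigma^{1/2}\xi_i\qquad(i=0,\dots,k),$$
where the $\xi_i$ are standard Gaussian and independent of each other and of $X$. Let $N=d(k+1)$, and let $\nu_*$ be the distribution of $(Z_0,\dots,Z_k)$ on $\mathbb R^N$.

Draw $\theta_0,\dots,\theta_k$ independently from $\mu$. Let $\nu_\theta$ be the distribution of $(b_i+W_iX)_{i=0}^k$ *conditionally on these draws*. In Lemmas 3 and 4, $\widehat\nu$ denotes the characteristic function of $\nu$.

**Lemma 3.** *There is a universal $C_1\ge1$ such that, if $\mu$ is $\tau$-regular, then for all $u\in\mathbb R^N$,*
$$\mathbb E\,|\widehat\nu_\theta(u)-\widehat\nu_*(u)|\le\tau\exp\big(C_1r^2N(1+|u|^2)\big).$$

*Proof.* Write $u=(u_0,\dots,u_k)$, and put
$$a=\sum_i\langle u_i,b_i\rangle,\qquad w_i=W_i^\top u_i,\qquad w=\sum_iw_i.$$
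Then $\widehat\nu_\theta(u)=e^{\mathrm ia}\Phi(w)$. Replace the $\theta_i$ by independent Gaussian vectors with the same mean and covariance. This gives a Gaussian pair $(a',w')$ with the same mean $(\bar a,\bar w)$ and covariance as $(a,w)$. Conditioning on $X$ shows that $\widehat\nu_*(u)=\mathbb E\,e^{\mathrm ia'}\Phi(w')$. We show that both random quantities are close to the same constant.

Put $\varrho=1+r\sqrt N|u|$. The common covariance has operator norm at most $\tau^2|u|^2\le\tau^2\varrho^2$. Also $|w|\le\varrho-1$, so $\mathbb E|w'|^2\le(\varrho-1)^2$. The Gaussian Poincaré inequality and Chebyshev's inequality give
$$\Pr(|w'|>\varrho)\le\min\{1,\tau^2\varrho^2\}\le\tau\varrho.\tag{3}$$

Take $(G,M)$ independent of these vectors, and let $\Xi=\mathrm{tr}(M\,\mathbb Eww^\top)\ge0$. This is the conditional mean, given $M$, of both $w^\top Mw$ and $w'^\top Mw'$. We claim that
$$\|w^\top Mw-\Xi\|_2\le2\tau\varrho^2,\qquad\|w'^\top Mw'-\Xi\|_2\le2\tau\varrho^2.\tag{4}$$
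The second bound is the Gaussian Poincaré inequality, applied given $M$. For the first, (2) shows that $w_i^\top Mw_i$ differs from its conditional mean by at most $\tau|u_i|^2$ in $L_2$. For $i\ne j$, the deviation of $w_i^\top Mw_j$ is
$$(w_i-\mathbb Ew_i)^\top Mw_j+(\mathbb Ew_i)^\top M(w_j-\mathbb Ew_j).$$
By independence and the covariance bound, its $L_2$ norm is at most $2\tau r|u_i||u_j|$. Summing over $i,j$ proves (4).

Define $F(x)=\mathbb E[e^{\mathrm i\langle x,G\rangle+|x|^2/2}e^{-\Xi/2}]$. For $|x|\le\varrho$, we have $|F(x)|\le e^{\varrho^2/2}$, and (1) gives
$$|\Phi(x)-F(x)|\le e^{\varrho^2/2}\,\mathbb E|x^\top Mx-\Xi|.\tag{5}$$

Let $H_j$ be the Hermite tensor of order $j$, and put $\mathbf a_j=\mathbb E[e^{-\Xi/2}H_j(G)]/\sqrt{j!}$. The generating function of the Hermite tensors and Bessel's inequality give
$$F(x)=\sum_{j\ge0}\frac{\mathrm i^j}{\sqrt{j!}}\langle\mathbf a_j,x^{\otimes j}\rangle,\qquad\sum_j|\mathbf a_j|^2\le1.$$
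Write $\mathbf a_j[v]$ for the contraction of the symmetric tensor $\mathbf a_j$ with $v$ in one index. For $|x|\le\varrho$, telescoping $x^{\otimes j}-\bar w^{\otimes j}$ yields
$$|F(x)-F(\bar w)|\le\sum_{j\ge1}\frac{j\varrho^{j-1}}{\sqrt{j!}}\,|\mathbf a_j[x-\bar w]|\le e^{\varrho^2}\Big(\sum_{j\ge1}|\mathbf a_j[x-\bar w]|^2\Big)^{1/2}.\tag{6}$$
Here we used $\sum_{j\ge1}j^2\varrho^{2j-2}/j!=(1+\varrho^2)e^{\varrho^2}\le e^{2\varrho^2}$. For $x=w$ or $x=w'$, the last sum in (6) has expectation at most $\tau^2\varrho^2$, by the covariance bound.

Finally, $a$ and $a'$ have standard deviation at most $\tau\varrho$. Together with (3)–(6), this shows that both $e^{\mathrm ia}\Phi(w)$ and $e^{\mathrm ia'}\Phi(w')$ are within $C\tau\varrho^2e^{\varrho^2}$ of $e^{\mathrm i\bar a}F(\bar w)$ in $L_1$. The lemma follows. ∎

**Lemma 4.** *There are $m\le(2d\kappa/\eta)^C$ and $\tau\ge\exp(-(2d\kappa/\eta)^C)$, depending only on $d,\kappa,\eta$, with the following property. For every $\tau$-regular $\mu$, there are a partition $U$ of order $m$ and a Gaussian mixture $(Z,J)$ such that*
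$$\mathbb E_{T\sim\mu}\mathsf W(P_{T,U},P_{ZJ})\le\eta/4.$$

*Proof.* Take $k=\lceil Cd\kappa^4/\eta^4\rceil$ with $C$ large, and put $s=\eta/(80Nk)$.

*Step 1 (Couple $\nu_\theta$ and $\nu_*$).* Convolve both distributions with $N(0,s^2I_N)$, and call the densities $p_\theta$ and $p_*$. Let $\zeta\sim N(0,I_N)$ and $\gamma=s^2/(4C_1r^2N)$. Fourier inversion, Lemma 3 and the inequality $\min\{2,x\}\le2x^\gamma$ give
$$\mathbb E\sup|p_\theta-p_*|\le(2\pi s^2)^{-N/2}\,\mathbb E\big|(\widehat\nu_\theta-\widehat\nu_*)(\zeta/s)\big|\le(2\pi s^2)^{-N/2}\,2\tau^\gamma\,\mathbb Ee^{(s^2+|\zeta|^2)/4}\le3\tau^\gamma s^{-N}.$$
Both densities have second moment at most $2N$. Each therefore has mass at most $2Ns^2$ outside $[-1/s,1/s]^N$. Their expected total variation distance is at most
$$2Ns^2+3\tau^\gamma(2/s^2)^N.$$
Choose $\tau$ so that the second term equals $s$. Then $\log(1/\tau)\le(2d\kappa/\eta)^C$, and the sum is at most $3Ns$.

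Couple the smoothed vectors maximally and remove the two noises. For each value of the draws, this gives a coupling of $\mathbf T\sim\nu_\theta$ and $\mathbf Z\sim\nu_*$. Averaged over the draws,
$$\mathbb E\min\{1,|\mathbf T-\mathbf Z|_1\}\le5Ns,\tag{7}$$
where $|\cdot|_1$ is the $\ell_1$ norm.

*Step 2 (Define the partition).* Let $\vartheta$ be uniform on $[0,1]$ and independent of everything else. Consider the thresholds $(l+\vartheta)/k$ for integers $|l|\le k^2$. Let $U$ record which thresholds are exceeded by each coordinate of $T_1,\dots,T_k$. Since $V$ contains the constants, $U$ is a partition of order $m=dk(2k^2+1)$. Let $J$ record the same information for $Z_1,\dots,Z_k$.

Two numbers $x,x'$ are separated by a threshold with probability at most $k|x-x'|$. Hence (7) gives
$$\mathbb E\,\mathsf W(P_{T_0,U},P_{Z_0J})\le5Ns(k+1)\le\eta/8.\tag{8}$$
Here the distributions are conditional on $\vartheta$ and the draws.

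*Step 3 (Recover $B$ and $\Sigma$ from $J$).* Fix $\vartheta$. Assumption 3 gives $\|T\|_4\le2\kappa$ on the support of $\mu$. By Jensen's inequality, $\mathbb E|B|^4$ and $\mathbb E(\mathrm{tr}\,\Sigma)^2$ are at most $C\kappa^4$. The same then holds for $\mathbb E|Z_i|^4$ and $\mathbb E|Z_i-B|^4$. Also, $\mathbb E|B|^2+\mathbb E\,\mathrm{tr}\,\Sigma\le1$.

For $1\le i\le k$, round each coordinate of $Z_i$ to the largest threshold that it exceeds, or to the smallest threshold if there is none. The result $\check Z_i$ is a function of $J$, and
$$\mathbb E|Z_i-\check Z_i|^2\le\frac d{k^2}+\frac{\mathbb E|Z_i|^4}{(k-1)^2}\le C\sigma^2,\qquad\sigma:=\kappa^2\sqrt{d/k}\le1.$$
Let $\check B$ and $\check\Sigma$ be the empirical mean and covariance of $\check Z_1,\dots,\check Z_k$, normalized by $k$. The $Z_i$ are conditionally independent given $X$. Therefore
$$\|B-\check B\|_2\le C\sigma,\qquad\mathbb E\Big\|\Sigma-\frac1k\sum_{i=1}^k(Z_i-B)(Z_i-B)^\top\Big\|_{\mathrm{tr}}\le\Big(\frac dk\,\mathbb E|Z_1-B|^4\Big)^{1/2}\le C\sigma.$$
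Apply $\|xx^\top-yy^\top\|_{\mathrm{tr}}\le|x-y|(|x|+|y|)$ with $x=Z_i-B$ and $y=\check Z_i-\check B$. This gives $\mathbb E\|\Sigma-\check\Sigma\|_{\mathrm{tr}}\le C\sigma$, so $\mathbb E|\Sigma^{1/2}-\check\Sigma^{1/2}|^2\le C\sigma$ by (F5).

Now put
$$Z=\mathbb E[B\mid J]+\mathbb E[\Sigma^{1/2}\mid J]\,\xi_0.$$
The vector $\xi_0$ is independent of $(J,B,\Sigma)$, and $\mathbb E|Z|^2\le1$ by Jensen's inequality. Thus $(Z,J)$ is a Gaussian mixture. Conditional expectation is the best $L_2$ approximation by a function of $J$, so $\mathbb E|Z-Z_0|^2\le C\sigma\le(\eta/8)^2$ by the choice of $k$.

With (8), we obtain $\mathbb E\,\mathsf W(P_{T_0,U},P_{ZJ})\le\eta/4$. Neither $U$ nor $P_{ZJ}$ depends on $\theta_0$. It remains to fix values of $\vartheta,\theta_1,\dots,\theta_k$ for which the conditional expectation is at most $\eta/4$. ∎

### A.3 Completing the Proof

Take an $(\eta/2)$-net of the $L_2$ unit ball of $V^d$, with at most $(5/\eta)^{dD}$ points. Say that $U$ *serves* $T$ if $P_{T,U}$ is within $\eta/2$ of a Gaussian mixture in $\mathsf W$. Since $\mathsf W(P_{T,U},P_{T',U})\le\|T-T'\|_2$, it suffices to serve every point of the net.

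Take $\tau$ from Lemma 4, and consider any nonempty subset of the net. Let $\mathcal C$ be its largest intersection with a class of Lemma 2. Let $x_*$ maximize
$$x\mapsto\log\sum_{\theta\in\mathcal C}e^{\langle x,\theta\rangle/\tau^2}-\frac{|x|^2}{2\tau^2},$$
and define $\mu(\theta)\propto e^{\langle x_*,\theta\rangle/\tau^2}$ on $\mathcal C$. The first-order condition gives $x_*=\mathbb E_\mu\theta$. Hence $|x_*|\le r$ and $\mu(\theta)\le e^{2r^2/\tau^2}/|\mathcal C|$. The second-order condition gives $\|\mathrm{Cov}_\mu(\theta)\|_{\mathrm{op}}\le\tau^2$, so $\mu$ is $\tau$-regular.

By Lemma 4 and Markov's inequality, one partition serves a set of $\mu$-measure at least $1/2$. It therefore serves at least a fraction
$$\pi=\tfrac12\exp\big(-2r^2\tau^{-2}-Cd^4r^4\tau^{-2}\log D\big)$$
of the subset. Remove the served points and repeat. The net is exhausted after at most $1+\pi^{-1}dD\log(5/\eta)$ rounds, which gives the stated bound on $\log|\mathcal U|$. ∎

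## Appendix B: Proof of Theorem 2

We use three events, each of which fails with probability at most $\delta/3$.

• *Compatibility.* By Assumption 1, $|\widehat{\mathrm{err}}-\mathrm{err}|<\epsilon$ uniformly. Then $\widehat{\mathcal F}_t(\alpha)\subset\mathcal F_t(\alpha+\epsilon)$ for all $\alpha$.

• *Unlabeled Data.* We claim that
$$\mathsf W(\widehat P_{T,U},P_{T,U})\le\eta\qquad\text{for all }T\in\mathcal F_t\text{ and all }U\text{ of order }m.\tag{9}$$
Divide $(-2/\sqrt\eta,2/\sqrt\eta]^d$ into $N_0\le(Cd/\eta)^{2d}$ half-open cubes of diameter at most $\eta/4$. The point $T(X_t)$ lies outside them with probability at most $\eta/4$.

Each event $\{T\in\text{cube},\,U=j\}$ is an intersection of $2d+m$ sets of the form $\{f>0\}$ or $\{f\le0\}$ with $f\in V$. These events have VC dimension at most $CD(d+m)\log(d+m)$ [20]. By the VC uniform convergence theorem [18] and the choice of $n_u$, all their frequencies are within $\eta/(2^{m+1}N_0)$ of their probabilities. The two distributions can then be matched within the same cube and cell, except for mass at most $3\eta/4$. This proves (9).

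Under (9), the family of Theorem 5 is admissible in Step 1, so $|\widehat{\mathcal U}|\le|\mathcal U|$.

• *Labeled Data.* The family $\widehat{\mathcal U}$ is independent of the labeled sample. Apply Hoeffding's inequality to each $U\in\widehat{\mathcal U}$ and each subset of $\{0,1\}^m\times\mathcal Y$. Our choice of $Q$ ensures that
$$n_l\ge\eta^{-2}\big(K2^m+\log|\mathcal U|+\log(6/\delta)\big).$$
Thus, given (9), the following holds except with probability $\delta/3$: for all $U\in\widehat{\mathcal U}$, the empirical and true distributions of $(U(X_t),Y_t)$ are within $\eta$ in total variation.

Assume all three events. Fix $T\in\mathcal F_t$, with the $U$ and $(Z,J)$ chosen for it. Then $\mathsf W(P_{T,U},P_{ZJ})\le3\eta$. Take an optimal coupling, and attach the label $Y=Y_t$ according to its conditional distribution given $(T(X_t),U(X_t))$. We obtain
$$\Pr(U\ne J)\le3\eta,\qquad\mathbb E\min\{1,|T(X_t)-Z|\}\le3\eta.\tag{10}$$

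*Part 1.* By (10), $|R_t(h\circ T)-\mathbb E\,\ell_h(Z,Y)|\le3L\eta$.

The distribution of $(J,Y)$ is within $4\eta$ in total variation of the empirical distribution of $(U,Y_t)$. The same holds for their first marginals. Consequently, $P_{JY}$ is within $8\eta$ of the distribution with marginal $P_J$ and conditionals $\widehat q^{\,U}_j$. A maximal coupling given $J$ produces a label $Y'$ with these conditionals and $\Pr(Y'\ne Y)\le8\eta$. Since $\mathbb E\,\ell_h(Z,Y')$ lies between $R^-(h,\widehat q^{\,U})$ and $R^+(h,\widehat q^{\,U})$,
$$|R_t(h\circ T)-\widetilde R_t(h,T)|\le\omega(h;Z,J)+(3L+8)\eta\le\omega(h;Z,J)+\epsilon.$$

Both $T(X_t)$ and $Z$ have second moment at most one. By (10) and the Cauchy–Schwarz inequality,
$$\mathbb E|T(X_t)-Z|\le3\eta+2\sqrt{3\eta}\le\epsilon/L.$$
If $T\in\mathcal F_t(\alpha)$, Assumption 2 now gives $P_Z\in\mathcal M(\alpha+\epsilon)$, so $\omega(h;Z,J)\le\Delta(\alpha+\epsilon)$. The bound on $\widehat{\mathcal F}_t(\alpha)$ follows from the first event.

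*Part 2.* Take $T$ and $T_s$ that witness the alignment. By (10), $\mathsf W(P_{ZY},P_{T_s(X_s)Y_s})\le\alpha+3\eta$. Hence some $f$ has $\Pr(f(J)\ne Y)\le\mathcal B(\alpha+3\eta)$. The error of $f\circ U$ is larger by at most $3\eta$, and empirical minimization in Step 4 adds at most $2\eta$. Since $5\eta\le\epsilon$, the proof is complete. ∎

## Appendix C: Proof of Theorem 3

### C.1 The Construction

Fix a Gaussian mixture $Z=b_J+A_J\xi$ and a label $Y$ jointly distributed with $(Z,J)$. Discard components of probability zero. Let the target point be $(J,\mathbf G)$, where $\mathbf G$ is an independent $d\times p$ standard Gaussian matrix. Let $V$ be spanned by the functions $\mathbf 1[J=j]$ and $\mathbf 1[J=j]\mathbf G_{ab}$. Take the largest $p$ with $\dim V\le D$, so that $p\asymp D$.

Given $J$, each $f\in V$ is Gaussian. The moment condition of Assumption 3 thus holds with $\kappa=C/\min_j\Pr(J=j)^{1/2}$. Put
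$$T_v=b_J+A_J\mathbf Gv,\qquad\mathcal F_t=\{T_v:|v|=1\}.$$
Each $T_v$ has distribution $P_Z$, and $\|T_v-T_w\|_2\le|v-w|$.

Under $P_v$, the label is drawn given $(J,T_v)$ so that $(T_v,J,Y_t)$ is distributed as $(Z,J,Y)$. Under $P_0$, it is drawn from $q_J=P_{Y\mid J}$, independently of $\mathbf G$. The density of $P_v$ with respect to $P_0$ is
$$\lambda_v=\Pr(Y=y\mid J,\,Z=T_v)/q_J(y).$$
This is a function of $(J,y,\mathbf Gv)$ that does not depend on $p$. It satisfies $\mathbb E_0[\lambda_v\mid J,Y_t]=1$ and $\mathbb E_0\lambda_v^2\le K$.

The vectors $\mathbf Gv$ and $\mathbf Gw$ have correlation $\langle v,w\rangle$. Expand in Hermite polynomials given $(J,Y_t)$. Inner products of terms of degree $j$ are multiplied by $\langle v,w\rangle^j$, and $\lambda_v-1$ has no term of degree zero. Therefore
$$|\mathbb E_0\lambda_v\lambda_w-1|\le K|\langle v,w\rangle|,\qquad|\mathbb E_v\ell_h(T_w,Y_t)-R_0|\le\sqrt K\,|\langle v,w\rangle|,\tag{11}$$
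where $R_0=\mathbb E_0\ell_h(T_w,Y_t)$ does not depend on $w$. The same expansion shows that $\|\lambda_v-\lambda_w\|_{L_2(P_0)}\to0$ as $|v-w|\to0$, uniformly in $p$.

Draw $v$ uniformly from the unit sphere, and then draw the labeled sample from $P_v$. The source data, the unlabeled data and the method's internal randomness are independent of $v$ and of this sample. We include them in "the data."

Let $S$ be the span of the $dn_l$ rows of the labeled matrices, and let $w$ be the normalized projection of $v$ onto $S^\perp$. The labels depend on $v$ only through its projection onto $S$. Hence, *given the data, $w$ is uniform on the unit sphere of $S^\perp$*. Let $w'$ be another uniform point of that sphere, drawn independently of everything else given $S$. Since $S$ is independent of $v$,
$$\mathbb E|v-w|^2\le\frac{2dn_l}p,\qquad\mathbb E\langle v,w'\rangle^2\le\mathbb E\langle w,w'\rangle^2=\frac1{p-dn_l}.\tag{12}$$
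When $n_l\le cD$, these quantities are as small as we wish for small $c$ and large $D$.

### C.2 The Three Bounds

*Part 1.* Choose $h$, a mixture with $P_Z\in\mathcal M(\alpha)$, and labels $Y^1,Y^2$ with the same conditionals $q$, such that the risks $R_i=\mathbb E\,\ell_h(Z,Y^i)$ satisfy $R_1-R_2\ge2\Delta(\alpha)-\epsilon$. The two resulting experiments have the same $P_0$.

In each experiment, average the distribution of the labeled sample over $v$. By (11), its $\chi^2$ divergence from $P_0^{n_l}$ is at most
$$\mathbb E\exp(n_lK|\langle v,v'\rangle|)-1,$$
where $v,v'$ are independent and uniform. The variable $\sqrt p\,\langle v,v'\rangle$ is subgaussian with a universal constant, so this bound tends to zero with $n_l/\sqrt p$. For small $c$, the two distributions of $(\text{data},w)$ are therefore within $0.01$ in total variation.

In experiment $i$, (12) and the Lipschitz property show that the true risk of $h\circ T_w$ is within $\epsilon/2$ of $R_i$ with probability at least $0.99$. On this event, a uniform estimation error below $\Delta(\alpha)-\epsilon$ puts $\widetilde R(h,T_w)$ strictly on the side of $(R_1+R_2)/2$ that contains $R_i$. In one of the two experiments, the estimate lies on that side with probability at most $0.505$. The estimator then fails with probability above $1/3$. This is an average over $v$, so it also holds for some fixed $v$.

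*Part 2.* For one of the two experiments, $|R_i-R_0|\ge\Delta(\alpha)-\epsilon/2$. Use that experiment. By (11) and (12), with probability at least $0.99$ the true risks at $w$ and $w'$ are within $\epsilon/2$ of $R_i$ and $R_0$, respectively.

A uniform error below $\Delta(\alpha)/2-\epsilon$ then puts $\widetilde R(h,T_w)$ strictly on the $R_i$ side of $(R_i+R_0)/2$, and $\widetilde R(h,T_{w'})$ strictly on the other side. These two estimates have the same distribution, so this happens with probability at most $1/2$. We conclude as in Part 1.

*Part 3.* Choose $(Z,J,Y)$ admissible in the definition of $\mathcal B(\alpha)$, with $\min_f\Pr(f(J)\ne Y)\ge\mathcal B(\alpha)-\epsilon/2$. Every $P_v$ makes the domains $\alpha$-aligned. Under $P_0$, every classifier has error at least $\mathcal B(\alpha)-\epsilon/2$.

Let $g$ be the learned classifier, and let $\bar\lambda=\mathbb E[\lambda_w\mid\text{data}]$. Since $g$ is a function of the data,
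$$\mathbb E\,P_v(g\ne Y_t)\ge\mathbb E\,P_0(g\ne Y_t)-\mathbb E\|\lambda_v-\lambda_w\|_{L_2(P_0)}-\mathbb E\|\bar\lambda-1\|_{L_2(P_0)}.$$
The first subtracted term is at most $\epsilon/4$ for small $c$, by (12), the continuity noted after (11), and the bound $\|\lambda_v\|_{L_2(P_0)}\le\sqrt K$. By (11), the second is at most $(K\,\mathbb E|\langle w,w'\rangle|)^{1/2}$, which is at most $\epsilon/4$ for large $D$. Some fixed $v$ therefore gives the claimed error. ∎

## Appendix D: Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* 1) For a fixed mixture and $h$, the value $\mathbb E\,\ell_h(b_J,Y)$ depends only on $q$. Hence $\omega(h;Z,J)\le L\,\mathbb E|A_J\xi|\le L\,\mathbb E|A_J|$.

Take mixtures $Z_n=B_n+A_n\xi$ with $P_{Z_n}\in\mathcal M(\alpha+1/n)$, where $(B_n,A_n)$ are the parameters of the random component. Since $\mathbb E|B_n|^2+\mathbb E|A_n|^2\le1$, every subsequence has a further subsequence along which $(B_n,A_n)$ converges in $W_1$ to some $(B,A)$. By Assumption 2, the distribution of $B+A\xi$ lies in $\mathcal M(\alpha)$, so $A=0$. Thus $\mathbb E|A_n|\to0$, and $\Delta(\alpha^+)=0$.

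2) Suppose that $B+A\xi$ has a distribution in $\mathcal M(\alpha)$, and that row $i$ of $A$ is nonzero with positive probability. Conditional expectations of $(B,A)$ on increasing finite $\sigma$-fields give Gaussian mixtures $B_n+A_n\xi$, with $(B_n,A_n)\to(B,A)$ in $L_2$. For each $\epsilon>0$, their distributions eventually lie in $\mathcal M(\alpha+\epsilon)$.

Let $Y$ be the sign of $(A_n\xi)_i$, with ties broken by a fair coin. Both $Y$ and $-Y$ are uniform in every component. Comparing them under the loss $(1-y\tanh z_i)/2$ gives
$$\omega\ge\tfrac14\,\mathbb E\big|\tanh\big((B_n+A_n\xi)_i\big)-\tanh\big((B_n-A_n\xi)_i\big)\big|.$$
The right side has a positive limit, so $\Delta(\alpha^+)>0$.

3) Take $(Z_n,J_n,Y_n)$ admissible for $\mathcal B(1/n)$. Then $(Z_n,Y_n)$ converges weakly to $(T_s(X_s),Y_s)$. As in Part 1, $\mathbb E|A_n|\to0$, so $(B_n,Y_n)$ has the same weak limit.

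Fix a randomized classifier whose class probabilities are continuous on $\mathbb R^d$. Applied to $B_n$, it uses only $J_n$, so its error is at least $\min_f\Pr(f(J_n)\ne Y_n)$. This error converges to the classifier's error on the latent source. Such classifiers approximate the Bayes classifier in $L_1$, which proves the claim. ∎

*Proof of Proposition 1.* 1) For $|w|\le1$, the map $T_w=x_1+\epsilon\langle w,G\rangle$ lies in $\mathcal F_t(\epsilon)$. By symmetry, $T_w$ and $T_{-w}$ have the same true risk.

Let $\mathbf G$ be the $n_l\times p$ matrix of the Gaussian parts of the labeled points. It is independent of the label vector $\mathbf y$. Let $w$ be the least-norm solution of $\mathbf Gw=\frac12\sqrt{p/n_l}\,\mathbf y$. Since $\mathbb E(\mathbf G\mathbf G^\top)^{-1}=I/(p-n_l-1)$, we have $\mathbb E|w|^2\le1/2$. Hence $|w|\le1$ with probability at least $1/2$.

Put $t=\frac\epsilon2\sqrt{p/n_l}$. For every $a\in[-1,1]$, we have $\mathrm{clip}(a+t)-\mathrm{clip}(a-t)\ge\min\{t,2\}$. The empirical risks of $T_w$ and $T_{-w}$ thus differ by at least $\min\{t,2\}/2$. One of them is at least $\min\{t,2\}/4$ from the common true risk.

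2) Every coordinate $x_j$ lies in $\mathcal F_t(0)$. Its risk is $1/4$ if $j=i$ and $1/2$ otherwise, so estimates with error below $1/8$ identify $i$. A classifier with error below $1/4$ also identifies $i$, because the signs of two different coordinates disagree with probability $1/2$.

Let $i$ be uniform. Given the features, the source data and the internal randomness, which are independent of $i$, the method has at most $2^{n_l}$ possible outputs. It therefore succeeds with probability at most $2^{n_l}/p$. ∎
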